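# Planning with Belief-State Approximations: How Far Ahead Must We Reset?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator with latent states can be rolled out from an approximate belief state in two ways. **Single-Reset** draws the latent state once, while **Repeated-Reset** redraws it after every simulated observation. For evaluating a policy with an accurate belief state, Jiang (2025) gives Single-Reset the better guarantee, by a factor of the horizon $H$. We ask what happens when the roll-outs are used to choose actions.

Let $\epsilon_{\rm lat}$ be the total-variation error of the approximation on the latent state, and $\epsilon_{\rm obs}$ its Hellinger error on the next observation. For planners that reset up to $L\le H/4$ steps ahead, we show that the minimax normalized loss is of order
$$\min\Big\{1,\ \ \epsilon_{\rm lat}H,\ \ \epsilon_{\rm obs}\sqrt H+\frac{\epsilon_{\rm lat}H}{L+1}\Big\}.$$
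The lower bound allows randomization, unlimited computation and any fixed amount of memory. The upper bound needs no memory and rests on using two levels of risk aversion. For belief states that are $\epsilon$-accurate in Hellinger distance, planning strictly reverses the order of the two roll-out methods. Every planner that resets only at the current history can lose $\epsilon H$, Repeated-Reset loses at most of order $\epsilon\sqrt H$, and resetting about $\sqrt H$ steps ahead is necessary and sufficient for the better rate.

## 1 Introduction

To simulate forward from an observed history, one must first fill in the latent variables of the simulator. Their correct distribution is the *belief state*, and usually only an approximation $\mathbf b$ is available. Jiang (2025) studies how to select such an approximation and observes that it supports two different roll-out procedures. Single-Reset uses $\mathbf b$ once and then lets the simulator run. Repeated-Reset returns to $\mathbf b$ at every simulated history. If $\mathbf b$ has total-variation error $\epsilon$, the normalized Q-values of the two procedures have errors at most $\epsilon$ and $\epsilon H$, respectively (Proposition 4 and Corollary 6 there). Given an accurate belief state, Single-Reset thus appears both cheaper and better.

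Roll-outs are often a means of choosing actions, and both procedures have counterparts in planning. POMCP and related methods sample latent states at the root of the search tree (Silver and Veness, 2010; Guez et al., 2012), while other methods keep a belief at every node (McAllester and Singh, 1999). Planning raises an issue that evaluation does not. Repeated-Reset roll-outs from different histories all come from one model. Single-Reset roll-outs from consecutive histories come from models that may disagree. This leads to our question:

> *How far into the simulated future must a planner keep resetting, and what is lost if it resets only at the present?*

We answer it up to constant factors. We define the **reset depth** of a planner (Section 2) and give a planner, **Checkpoint-Reset**, for every positive depth (Section 3). Its loss has one term for each of the two selection criteria of Jiang (2025). An approximation that lags behind the observations shows that no planner can improve on the resulting rate (Section 4). We then show that shallow resets remain just as costly when every probability under $\mathbf b$ is correct up to a factor $1\pm\epsilon$ and every next-observation prediction is exact. This yields the reversal in Table 1 (Section 5). We close with Monte-Carlo control and the limits of our model (Section 6).

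## 2 Preliminaries

### 2.1 POMDPs and Roll-Outs

**POMDPs.** A simulator $\Gamma$ is an $H$-step POMDP with finite layered spaces, initial distribution $\rho_0$, transition $P$ and emission $E$. The history at time $t$ is $\tau_t=(o_{0:t},a_{0:t-1})$. The reward $r_t\in[0,R_{\max}]$ is encoded in $o_{t+1}$, so the normalized return
$$G=\frac1{HR_{\max}}\sum_{t<H}r_t\in[0,1]$$
is a function of $\tau_H$. A history is *reachable* if it has positive probability under some policy. For reachable $\tau$, let $\mathbf b^\star(\cdot|\tau)$ be the posterior of the latent state and $M_\Gamma(\cdot|\tau,a)$ the law of the next observation. We write $\mathbb E^\pi$ for expectation in $\Gamma$ under a history-dependent policy $\pi$.

**Roll-outs.** An approximation $\mathbf b$ assigns a distribution over latent states to every history, reachable or not. Single-Reset draws $s_t\sim\mathbf b(\cdot|\tau_t)$ and runs the simulator to the end. We write $\mathbb E^\pi_{\mathbf b}[\,\cdot\mid\tau_t]$ for the resulting expectation. Stopping after one step defines the observable model $M_{\Gamma,\mathbf b}(o_{t+1}|\tau_t,a_t)$. Repeated-Reset draws every observation from $M_{\Gamma,\mathbf b}$.

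**Additional Notation.** Let $D_{\rm TV}(p,q)=\frac12\sum|p-q|$ and $D_{\rm H}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Both satisfy the data-processing inequality, and $D_{\rm TV}\le D_{\rm H}$. Define
$$d(\tau)=D_{\rm TV}\big(\mathbf b(\cdot|\tau),\mathbf b^\star(\cdot|\tau)\big),\qquad h(\tau,a)=D_{\rm H}\big(M_{\Gamma,\mathbf b}(\cdot|\tau,a),M_\Gamma(\cdot|\tau,a)\big).$$

**Assumption 1 (Accuracy).** For every policy $\pi$ and every $t<H$,
$$\mathbb E^\pi[d(\tau_t)]\le\epsilon_{\rm lat},\qquad \mathbb E^\pi[h^2(\tau_t,a_t)]\le\epsilon_{\rm obs}^2 .$$

The first inequality is the guarantee of *latent state-based selection*. The second is a Hellinger form of the guarantee of *observation-based selection*. Jiang (2025) obtains such guarantees under one behavior policy. We assume them under all policies in order to set coverage aside, and our hard instances satisfy them at every reachable history.

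### 2.2 Planners and Reset Depth

**Definition 1.** A planner of *depth* $L$ and *memory* $B$ knows $H$, the accuracy parameters, the spaces, $P$, $E$ and the reward function. At time $t$ it receives:

- the actual history $\tau_t$ and a random seed that is fixed for the episode;
- the $B$ bits it stored at the previous step, which are blank at $t=0$;
- the distribution $\mathbf b(\cdot|\tau')$ for every $\tau'$ that extends $\tau_t$ by at most $L$ steps.

After arbitrary computation, it outputs $a_t$ and stores $B$ bits. Its *loss* is $\max_\pi\mathbb E^\pi[G]$ minus its own expected value of $G$.

Depth $0$ allows infinitely many Single-Reset roll-outs from the current history, with any search procedure on top of them. Depth $H$ allows Repeated-Reset. The memory can hold, for example, a search tree or a plan retained from earlier steps.

The planner learns about $\rho_0$ only through $\mathbf b$, and $B$ is arbitrary but fixed before the simulator is chosen. These restrictions express that exact filtering is out of reach. A planner with $\rho_0$ and unlimited computation would simply compute $\mathbf b^\star$. Section 6.2 shows that our lower bounds also allow a finite budget of samples from $\rho_0$.

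## 3 Planning with Limited Depth ("Checkpoint-Reset")

We start with the standard guarantee for greedy planning.

**Proposition 1.** Under Assumption 1, a planner of depth $0$ and memory $0$ has loss at most $2\epsilon_{\rm lat}H$.

*Proof.* Act greedily with respect to $\hat Q(\tau,a)=\max_\pi\mathbb E_{\mathbf b}^\pi[G\mid\tau,a]$. This is within $d(\tau)$ of the optimal value $Q^\star(\tau,a)$. The loss equals $\mathbb E\sum_t[\max_aQ^\star(\tau_t,a)-Q^\star(\tau_t,a_t)]$, which is at most $2\sum_t\mathbb E[d(\tau_t)]$. ∎

The planner pays the latent error each time it changes models. With depth $L$, it can change models less often. Place checkpoints $L$ steps apart, use Repeated-Reset until the next checkpoint, and let the simulator run freely from there.

This idea alone is not enough. Suppose that both errors are $\epsilon$. Repeated-Reset can misjudge a block of $L$ steps by $\epsilon\sqrt L$, and the planner can pay this amount in every block.

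**Example 1 (Maximizing expected return can lose $\epsilon H/\sqrt L$).** Let $H=2KL$ with $K,L\ge2$. The agent may play one game, starting at any checkpoint $kL$ with $k<K$. The game has $L-1$ independent draws, each stored in the latent state one step before it is observed. A draw is decisive with probability $1/(L-1)$, and the first decisive draw is a win with probability $1/2$.

Let $\gamma=\min\{\epsilon\sqrt{L-1},1/K\}$. At time $KL$, an agent that played in block $k$ receives a prize with probability
$$\tfrac12\mathbb I[\text{win}]+\gamma(K-1-k)/8 .$$
The prize pays $R_{\max}$ at each remaining step, and there are no other rewards. Let $\mathbf b$ be exact, except that a stored decisive draw wins with probability $(1-\gamma)/2$. Its Hellinger error is at most $\epsilon$.

The planner underrates the prize probability of playing in the current block by at least $(1-1/e)\gamma/4>\gamma/8$. It rates later blocks correctly, since they are simulated without resets. It therefore waits until the last block and loses $\gamma(K-1)/16=\Omega(\min\{1,\epsilon H/\sqrt L\})$.

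The remedy is to be more cautious about randomness beyond the checkpoint than about randomness before it. A factor of two suffices.

> **Checkpoint-Reset.** Input: $\tau_t$, depth $L\ge1$, and $\beta\in(0,1/2]$.
>
> 1. Let $t_k=\min\{kL,H\}$, and find $k$ with $t_k\le t<t_{k+1}$.
> 2. For each extension $\tau$ of $\tau_t$ to time $t_{k+1}$, use Single-Reset to compute
> $$U_k(\tau)=\hat Y(\tau):=\max_\pi\ -\tfrac1{2\beta}\log\mathbb E^\pi_{\mathbf b}\big[e^{-2\beta G}\mid\tau\big].$$
> 3. For shorter extensions, back up through the Repeated-Reset model:
> $$U_k(\tau)=\max_a\ -\tfrac1\beta\log\mathbb E_{o\sim M_{\Gamma,\mathbf b}(\cdot|\tau,a)}\big[e^{-\beta U_k(\tau\circ a\circ o)}\big].$$
> 4. Play a maximizing action at $\tau_t$.

Here $\circ$ denotes concatenation. This planner has depth $L$ and memory $0$. The proof of its guarantee is in Appendix A.

**Theorem 2.** Let Assumption 1 hold with $\epsilon_{\rm obs}>0$, and set $\beta=\min\{4\epsilon_{\rm obs}\sqrt H,\,1/2\}$. The loss of Checkpoint-Reset is at most
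$$8\,\epsilon_{\rm obs}\sqrt H+6\,\epsilon_{\rm lat}\big(\lceil H/L\rceil-1\big).$$

The first term does not depend on $L$. Latent accuracy is used only at interior checkpoints, and not at all when $L=H$.

**Related Works.** Losses from acting on approximate beliefs or state estimates are bounded by McAllester and Singh (1999), Subramanian et al. (2022) and Bozkurt et al. (2026). Lim et al. (2023) and Tan and Xu (2026) analyze particle-based planners. These are upper bounds for particular methods. Tightness examples for greedy policies are classical (Williams and Baird, 1993), but they do not rule out other decision rules. We know of no earlier lower bound for all planners in terms of where they consult the belief approximation.

Three ingredients of Theorem 2 are known. Planning to fixed checkpoints, which divides the effect of a value error by the block length, appears in Efroni et al. (2020). The $\sqrt H$ growth of a Hellinger error within a single model follows from standard subadditivity arguments (see, e.g., Foster et al., 2021). Exponential utility and its connection to model robustness are classical (Howard and Matheson, 1972; Petersen et al., 2000). Example 1 shows that directly combining the first two gives only $\epsilon H/\sqrt L$. The two risk levels are what make the errors add.

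## 4 A Matching Lower Bound ("Lagging Filter")

Define
$$\Phi_L=\min\Big\{1,\ \epsilon_{\rm lat}H,\ \epsilon_{\rm obs}\sqrt H+\frac{\epsilon_{\rm lat}H}{L+1}\Big\}.$$
The *minimax loss* is the infimum, over planners of depth $L$ and memory $B$, of the worst loss over all pairs $(\Gamma,\mathbf b)$ that satisfy Assumption 1.

**Theorem 3.** For $H\ge4$, $0\le L\le H/4$ and every finite $B$, the minimax loss lies between $\Phi_L/208$ and $12\,\Phi_L$. The lower bound uses two actions.

At depth $0$ the rate is $\min\{1,\epsilon_{\rm lat}H\}$, even if $\epsilon_{\rm obs}=0$. In that case, planning in the Repeated-Reset model is exactly optimal.

We handle memory with the standard information bound for the index problem (cf. Nayak, 1999).

**Lemma 4.** Let $w:[C]\to[N]$ be a uniformly random function, $c$ a uniform element of $[C]$, and $X$ a random variable, all independent. Let $Z$ be a function of $(w,X)$ with at most $e^\kappa$ values. Then every function $f$ satisfies
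$$\Pr[f(Z,X,c)=w(c)]\le\frac1N+\sqrt{\frac{\kappa}{2C}}.$$

*Proof.* Let $I_i$ be the mutual information $I(w(i);Z,X)$. By Pinsker's inequality, the success probability given $c=i$ is at most $1/N+\sqrt{I_i/2}$. The entries of $w$ are independent, so $\sum_iI_i\le I(w;Z,X)=I(w;Z|X)\le\kappa$. Average over $i$ and apply Jensen's inequality. ∎

*Proof of Theorem 3.* The upper bound follows from Proposition 1 and Theorem 2, since $\lceil H/L\rceil-1\le2H/(L+1)$ for $L\ge1$. If $\epsilon_{\rm obs}=0$, apply Theorem 2 with arbitrarily small positive values. We turn to the lower bound.

**The simulator.** Let $m=\lfloor H/4\rfloor$ and $n=\lfloor H/2\rfloor$, so that $m\ge H/8$ and $m+L\le n$. Fix $\gamma\in[0,1]$ and *keys* $w_t:[C]\to\{\pm1\}$ for $t<m$. The initial latent state contains independent pairs $(c_t,y_t)_{t<m}$. The *challenge* $c_t$ is uniform on $[C]$, and the *ticket* is
$$y_t=\begin{cases}0&\text{with probability }1-1/m,\\ \pm w_t(c_t)&\text{with probability }(1\pm\gamma)/(2m).\end{cases}$$
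The latent state also contains a status, initially *pending*.

At time $t<m$, the agent observes $c_t$ and plays $a_t\in\{\pm1\}$. If the status is pending and $y_t\neq0$, it becomes *won* when $a_t=y_t$ and *lost* otherwise. The pair $(c_t,y_t)$ is then deleted from the latent state. The rewards $r_n,\dots,r_{H-1}$ equal $R_{\max}$ if the status is won, and all other rewards are zero. The keys enter only through $\rho_0$. We use two versions of this simulator.

**Open version.** Every observation shows the status. For $t<m$, let $\mathbf b(\cdot|\tau_t)$ be the true belief with $\gamma$ replaced by $0$ in the law of $y_t$. For $t\ge m$, it is the point mass on the observed status. These formulas use only the last observation, so they also define $\mathbf b$ on unreachable histories. At reachable histories,
$$D_{\rm TV}(\mathbf b,\mathbf b^\star)\le\frac\gamma{2m},\qquad D_{\rm H}^2(\mathbf b,\mathbf b^\star)\le\frac{\gamma^2}m.\tag{1}$$
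Assumption 1 therefore holds for $\gamma=\min\{1,\epsilon_{\rm lat}m,\epsilon_{\rm obs}\sqrt m\}$.

**Sealed version.** The status is hidden until $o_{n+1}$. For $t<n$, let $\mathbf b(\cdot|\tau_t)$ be the belief obtained by replacing $\gamma$ with $0$ in the laws of the tickets $y_i$ with $t-L\le i\le t$. In words, $\mathbf b$ takes $L+1$ steps to absorb a challenge. For $t\ge n$, let $\mathbf b=\mathbf b^\star$ on reachable histories.

Given $\tau_t$ with $t<n$, the latent state is a function of independent pairs, and at most $L+1$ of their laws have changed. Hence $d(\tau_t)\le(L+1)\gamma/(2m)$. The next observation is a uniform challenge or a blank under both beliefs, so $h\equiv0$. Assumption 1 holds for $\gamma=\min\{1,\epsilon_{\rm lat}m/(L+1)\}$.

**The planner's loss.** In both versions, the distributions given to the planner at a time $t<m$ do not depend on $w_t$. In the open version this is true at any depth. In the sealed version it holds because $t+L<n$.

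Draw the keys independently and uniformly. Let $\hat a_t$ be the planner's action when it is shown the actual challenges and, in the open version, a status that remains pending. Apply Lemma 4 to $w_t$ with the following choices:

- $X$ consists of the seed, $c_{<t}$ and the other keys;
- $Z$ consists of $\hat a_{<t}$ and the memory entering time $t$ in that run.

Then $\hat a_t$ is a function of $(Z,X,c_t)$, and we may take $\kappa=(B+H)\log2$. For $C\ge8\kappa$, the lemma gives $\mathbb E[\hat a_tw_t(c_t)]\le1/2$.

The event that $y_t$ is the first nonzero ticket is independent of the keys, challenges and seed. On this event $a_t=\hat a_t$. The planner therefore wins with probability
$$\sum_{t<m}\Big(1-\frac1m\Big)^t\,\frac1m\cdot\frac{1+\gamma\,\mathbb E[\hat a_tw_t(c_t)]}2 .$$
The policy $a_t=w_t(c_t)$ wins with probability at least $(1-1/e)\gamma/4$ higher. A win is worth at least $1/2$, so some choice of keys gives loss at least $\gamma/13$. Finally, at least one of the two versions has $\gamma\ge\Phi_L/16$. ∎

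## 5 Stronger Accuracy and the Reversal

Suppose now that the latent state itself is accurate in Hellinger distance:
$$D_{\rm H}\big(\mathbf b(\cdot|\tau),\mathbf b^\star(\cdot|\tau)\big)\le\epsilon\quad\text{for every reachable }\tau.\tag{2}$$
Assumption 1 then holds with $\epsilon_{\rm lat}=\epsilon_{\rm obs}=\epsilon$, so full depth gives loss $O(\epsilon\sqrt H)$.

One might expect depth $0$ to improve in the same way. The lagging filter does not exclude this. Hiding a single ticket already costs Hellinger distance of order $\gamma/\sqrt H$, so under (2) that construction proves only $\Omega(\epsilon\sqrt H)$. The next theorem shows that depth $0$ does not improve, even under a much stronger guarantee.

**Theorem 5.** Let $\epsilon\in(0,1]$ and $A\ge2$, and suppose that $\ell:=\max\{L,\lceil\log_A(4H)\rceil\}\le H/4$. For every planner of depth $L$ and finite memory, there are a simulator with $A$ actions and an approximation $\mathbf b$ such that:

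1. $|\mathbf b(s|\tau)-\mathbf b^\star(s|\tau)|\le\epsilon\,\mathbf b^\star(s|\tau)$ for every $s$ and every reachable $\tau$;
2. $M_{\Gamma,\mathbf b}=M_\Gamma$ on reachable histories;
3. the planner's loss is at least $\frac1{200}\min\{1,\epsilon H/\ell\}$.

The proof is in Appendix B. The agent answers a sequence of challenges, and its expected payoff grows with the length of its *final run* of correct answers. The current answer therefore matters along only one continuation, the one in which all later answers are also correct. The approximation can conceal it by slightly changing the bias of one latent bit. After a wrong answer, that bit is discarded and the same error budget is spent on the next round.

Item 1 implies (2), because $(\sqrt p-\sqrt q)^2\le(p-q)^2/q$. Take $A=4H$ in Theorem 5. Combining it with Proposition 1, Theorem 2 and the open version of Section 4 with $\gamma=\min\{1,\epsilon\sqrt m\}$ gives the following.

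**Corollary 6.** Let $H\ge4$, $0\le L\le H/4$, $\epsilon\in(0,1]$ and $B<\infty$. Over simulators with arbitrary finite action sets and approximations satisfying (2), the minimax loss is
$$\Theta\Big(\min\Big\{1,\ \epsilon\sqrt H+\frac{\epsilon H}{L+1}\Big\}\Big).$$
For $L>H/4$ it is $\Theta(\min\{1,\epsilon\sqrt H\})$.

**Table 1.** Worst-case normalized errors under (2), with the truncation at $1$ omitted.

| | Evaluating a policy | Planning |
|---|---|---|
| Single-Reset (depth $0$) | $O(\epsilon)$ | $\Theta(\epsilon H)$ |
| Repeated-Reset (depth $H$) | $\Theta(\epsilon\sqrt H)$ | $\Theta(\epsilon\sqrt H)$ |

The upper-left entry is the bound of Jiang (2025). For the lower-left entry, the Hellinger affinity $\sum\sqrt{pq}$ between the true and Repeated-Reset trajectory laws is at least $(1-\epsilon^2/2)^H$, so their total-variation distance is at most $\epsilon\sqrt H$. The policy $a_t=w_t(c_t)$ in the open version attains this order.

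Single-Reset is thus better by a factor $\sqrt H$ for evaluation and worse by the same factor for planning. Checkpoint-Reset reaches the best planning rate with $O(\sqrt H)$ resets per roll-out.

## 6 Further Discussions

### 6.1 Monte-Carlo Control

Policy iteration with Single-Reset Q-values consults $\mathbf b$ at every history, so the lower bounds for small depth do not apply to it. It can still lose $\epsilon H$, with just one hidden bit. The mechanism is time inconsistency (Strotz, 1955), in the form of a centipede game (Rosenthal, 1981).

**Example 2.** Let $H\ge4$, $n=\lfloor H/2\rfloor$, $0<\epsilon\le1/2$ and $\delta=\min\{\epsilon/2,1/(2n)\}$. A fair sign $x$ is hidden. The agent chooses a time $t<n$ to stop, and must stop by time $n-1$. At time $n$, it receives a prize with probability
$$\tfrac14+\delta t+\tfrac14(-1)^tx .$$
The prize pays $R_{\max}$ at each remaining step, and nothing is observed before it is drawn. At time $t<n$, let $\mathbf b$ give $x=(-1)^t$ probability $1/2+\epsilon$. From time $n$ on, let $\mathbf b$ be exact. Then $\epsilon_{\rm lat}=\epsilon$ and $\epsilon_{\rm obs}=0$.

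Consider a policy that is greedy for its own Single-Reset Q-values at every history. If it would stop at time $t+1$, then at time $t$ stopping appears to raise the prize probability by $\epsilon-\delta>0$. By backward induction it stops at time $0$, and loses at least $\delta(n-1)/2=\Omega(\min\{1,\epsilon H\})$. Policy iteration with Repeated-Reset finds an optimal policy.

### 6.2 Sampling from the Past

Theorems 3 and 5 still hold if the planner may also draw $Q$ samples from $\rho_0$, or from $\mathbf b$ at prefixes of the actual history, for any $Q$ fixed before the simulator. This includes running its own particle filter.

To see this, fix a key $w_j$. A sample from $\rho_0$, or from a prefix that ends before $c_j$ is shown, depends on $w_j$ only through $w_j(c')$ for a freshly drawn challenge $c'$. Draw these challenges and the remaining sampling randomness in advance and add them to $X$. Add the $Q$ values $w_j(c')$ to $Z$. This increases $\kappa$ by $Q\log N$, which a larger $C$ absorbs. Prefixes that contain $c_j$ are already covered by the proofs. In both constructions $C$ is polynomial in $H$, $B$, $Q$ and $\log A$, so observations need only logarithmically many bits.

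### 6.3 Open Questions

Our upper bound grants exact computation with the future dynamics, so it does not address the running time of the search. It also assumes accuracy under all policies. Theorem 5 uses a very large latent state, and with two actions and $L<\log_2(4H)$ it leaves a gap of at most a factor $O(\log H)$. We do not know whether a randomized planner can gain that factor under (2). Theorem 3 has no such gap.

## Appendix A. Proof of Section 3

The following inequality shows why doubling the risk aversion helps: it absorbs a change of model at a cost that is quadratic in the Hellinger distance.

**Lemma 7.** For distributions $p,q$ on a finite set and a function $f$ with values in $[0,1]$,
$$(\mathbb E_qf)^2\le\mathbb E_p[f^2]+4D_{\rm H}^2(p,q).$$

*Proof.* Let $\mu=\mathbb E_qf$, $v=f-\mu$ and $\Delta=\sqrt q-\sqrt p$. Since $\mathbb E_qv=0$ and $q-p=2\sqrt p\,\Delta+\Delta^2$,
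$$\mu^2-\mathbb E_p[f^2]=2\mu\sum(q-p)v-\sum pv^2=\sum\big(4\mu\Delta\sqrt p\,v-pv^2+2\mu\Delta^2v\big).$$
The first two terms of each summand total at most $4\mu^2\Delta^2$. The third is at most $2\mu(1-\mu)\Delta^2$. Finally, $4\mu^2+2\mu(1-\mu)\le4$. ∎

*Proof of Theorem 2.* If $\epsilon_{\rm obs}\sqrt H>1/8$, the bound exceeds $1$. So assume $\beta=4\epsilon_{\rm obs}\sqrt H\le1/2$. For reachable $\tau$, define
$$Y(\tau)=\max_\pi\ -\tfrac1{2\beta}\log\mathbb E^\pi\big[e^{-2\beta G}\mid\tau\big].$$
By dynamic programming, one policy $\sigma$ attains the maximum at all reachable histories, and $e^{-2\beta Y(\tau_t)}$ is a martingale under $\sigma$. The functions $Y$, $\hat Y$ and $U_k$ take values in $[0,1]$. At time $H$ we have $Y=\hat Y=G$, so we set $d(\tau_H)=0$.

The variable $e^{-2\beta G}$ lies in an interval of length at most $2\beta$. On $[0,1]$, the slope of $y\mapsto e^{-2\beta y}$ has magnitude at least $2\beta/e$. Consequently,
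$$\big|e^{-2\beta\hat Y(\tau)}-e^{-2\beta Y(\tau)}\big|\le2\beta\,d(\tau),\qquad|\hat Y(\tau)-Y(\tau)|\le e\,d(\tau).\tag{3}$$

Fix a block $k$, and write
$$d_k=d(\tau_{t_{k+1}}),\qquad S_k=\sum_{t=t_k}^{t_{k+1}-1}h^2(\tau_t,a_t).$$

**Step 1: the planner's estimate is not too low.** Let $\tau$ be a reachable history in the block, let $a$ be any action, and write $\tau'=\tau\circ a\circ o$. The definition of $U_k$ and Lemma 7 give
$$e^{-2\beta U_k(\tau)}\le\Big(\mathbb E_{M_{\Gamma,\mathbf b}}\,e^{-\beta U_k(\tau')}\Big)^2\le\mathbb E_{M_\Gamma}\,e^{-2\beta U_k(\tau')}+4h^2(\tau,a).$$
Iterate this inequality along $\sigma$ to the end of the block, where $U_k=\hat Y$. By (3) and the martingale property,
$$e^{-2\beta U_k(\tau_{t_k})}\le e^{-2\beta Y(\tau_{t_k})}+\mathbb E^\sigma\big[2\beta d_k+4S_k\mid\tau_{t_k}\big].$$
The slope bound then yields
$$U_k(\tau_{t_k})\ge Y(\tau_{t_k})-\mathbb E^\sigma\Big[e\,d_k+\frac{2e}\beta S_k\ \Big|\ \tau_{t_k}\Big].\tag{4}$$

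**Step 2: the planner nearly attains its estimate.** Let $\hat\pi$ be the planner's policy and $a=\hat\pi(\tau)$. Apply Jensen's inequality, and then Lemma 7 with the two models exchanged:
$$e^{-\beta\,\mathbb E_{M_\Gamma}U_k(\tau')}\le\Big(\mathbb E_{M_\Gamma}\,e^{-\beta U_k(\tau')/2}\Big)^2\le e^{-\beta U_k(\tau)}+4h^2(\tau,a).$$
On $[0,1]$, the slope of $y\mapsto e^{-\beta y}$ has magnitude at least $\beta/\sqrt e$. Hence
$$\mathbb E_{M_\Gamma}U_k(\tau')\ge U_k(\tau)-\frac{4\sqrt e}{\beta}h^2(\tau,a).$$
Summing over the block and using (3),
$$\mathbb E^{\hat\pi}\big[Y(\tau_{t_{k+1}})\mid\tau_{t_k}\big]\ge U_k(\tau_{t_k})-\mathbb E^{\hat\pi}\Big[e\,d_k+\frac{4\sqrt e}\beta S_k\ \Big|\ \tau_{t_k}\Big].\tag{5}$$

**Step 3: summing over blocks.** Combine (4) and (5), and average over $\tau_{t_k}$ under $\hat\pi$. Apply Assumption 1 to $\hat\pi$, and to the policy that follows $\hat\pi$ before time $t_k$ and $\sigma$ afterwards. Since $2e+4\sqrt e<13$ and $d_k=0$ in the last block, summing over $k$ gives
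$$\mathbb E^{\hat\pi}[G]\ge\mathbb E[Y(\tau_0)]-2e\,\epsilon_{\rm lat}\big(\lceil H/L\rceil-1\big)-\frac{13H\epsilon_{\rm obs}^2}\beta .$$
By Hoeffding's lemma, $Y(\tau_0)\ge\max_\pi\mathbb E^\pi[G\mid\tau_0]-\beta/4$. The theorem follows from $2e<6$ and $\beta/4+13H\epsilon_{\rm obs}^2/\beta\le8\epsilon_{\rm obs}\sqrt H$. ∎

## Appendix B. Proof of Section 5

*Proof of Theorem 5.* Set
$$T=\lfloor H/(2\ell)\rfloor,\qquad N=A^\ell,\qquad\delta=\min\{\epsilon/8,\ 1/(4T)\}.$$
Then $2\le T\le H/2$, $T\ge H/(4\ell)$ and $N\ge4H$. Let $\kappa=B\log2+H\log A$, and choose an integer $C\ge8H^2\kappa$.

**The simulator.** Round $j\in[T]$ consists of the times $(j-1)\ell,\dots,j\ell-1$. Its first observation is a challenge $c_j\in[C]$, and its other observations are blank. Its $\ell$ actions spell an answer $u_j\in[N]$. Given keys $w_j:[C]\to[N]$, call $u_j$ *correct* if $u_j=w_j(c_j)$. For $u\in[N]^T$, let $\mathrm{run}(u,c)\in\{0,\dots,T\}$ be the number of consecutive correct answers at the end of $u$.

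The initial latent state contains a uniform $c\in[C]^T$ and a table of bits $x(u)$, one for each $u\in[N]^T$. Given $c$, these bits are independent, with
$$\Pr[x(u)=1\mid c]=\tfrac12+\delta\cdot\mathrm{run}(u,c)\in[\tfrac12,\tfrac34].\tag{6}$$
Each transition during the rounds records the action and deletes the entries whose indices disagree with it. At time $T\ell$, the observation is blank and one entry $x(u)$ remains. The rewards are $r_t=R_{\max}x(u)$ for $t\ge T\ell$, and zero before. The keys enter only through $\rho_0$.

**The approximation.** Consider a history in round $j$. Under $\mathbf b^\star$, the challenges $c_{\le j}$ are known, the challenges $c_{>j}$ are uniform, and the surviving entries follow (6).

Call the history *exceptional* if $j\ge3$ and both $u_{j-1}$ and $u_{j-2}$ are correct. Set $\mathbf b=\mathbf b^\star$ at exceptional histories and at reachable histories from time $T\ell$ on. At the other histories in round $j$, define $\mathbf b$ by replacing $\mathrm{run}(u,c)$ in (6) with
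$$\min\{\mathrm{run}(u,c),\,T-j\}.\tag{7}$$
This quantity depends on the keys only through $w_{j+1},\dots,w_T$. Unreachable histories occur only after time $T\ell$, and $\mathbf b$ is arbitrary there.

**Accuracy.** Fix a non-exceptional history in round $j$ and a value of $c$. The truncation (7) affects an index $u$ only if $u_j,\dots,u_T$ are all correct. Since the history fixes $u_{<j}$, at most one surviving entry is affected.

The run of that entry is at most $T-j+2$, because the history is not exceptional. Its mean therefore changes by at most $2\delta$. Both of its values have probability at least $1/4$ under (6), so the relative change in the probability of any latent state is at most $8\delta\le\epsilon$. The law of $c$ is unchanged, and item 1 follows.

Before time $T\ell$, the next observation is a uniform challenge or a blank under both beliefs. From time $T\ell$ on, the beliefs agree. This proves item 2.

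**The planner's loss.** Draw the keys independently and uniformly, and fix $j\le T-1$. Suppose that no answer before round $j$ was correct. Since $L\le\ell$, every history at which the planner sees $\mathbf b$ during round $j$ lies in round $j$ or $j+1$. None of these histories is exceptional, as that would require a correct answer in round $j-1$. By (7), the distributions it sees do not depend on $w_j$.

Let $X$ consist of the seed, $c_{<j}$ and all keys other than $w_j$. Let $Z$ consist of the actions before round $j$ and the memory entering that round. Then $Z$ is a function of $(w_j,X)$ with at most $e^\kappa$ values.

Let $\hat u_j$ be the answer the planner would give if every distribution shown to it in round $j$ were computed from the truncated formula. This is a function of $(Z,X,c_j)$, and it equals $u_j$ whenever no earlier answer was correct. Lemma 4 gives
$$\Pr[\text{the first correct answer is in round }j]\le\Pr[\hat u_j=w_j(c_j)]\le\frac1N+\sqrt{\frac\kappa{2C}}\le\frac1{2H}.$$
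So with probability at least $3/4$, the first $T-1$ answers are all wrong and $\mathrm{run}(u,c)\le1$. The policy that always answers $w_j(c_j)$ achieves $\mathrm{run}(u,c)=T$.

Given the keys and challenges, the answers are independent of the table. At least half of the steps pay $R_{\max}x(u)$. By (6), the loss averaged over the keys is therefore at least
$$\frac12\cdot\delta\cdot\frac34(T-1)\ \ge\ \frac3{16}\delta T\ \ge\ \frac3{512}\min\Big\{1,\frac{\epsilon H}\ell\Big\}.$$
Some choice of keys attains at least this average, and $3/512>1/200$. This proves item 3. ∎
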